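\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}

\title{Rectifier Recurrences Beyond Infinite Width:\\ A Log-Normal Law at Depth $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long the infinite-width description of the hidden state energy remains valid in ReLU and LeakyReLU recurrent networks, and what replaces it. At He initialization and for arbitrary bounded inputs, we prove that the energy of a single realized network of width $n$ follows a scalar linear recursion with a random gain. The gain depends only on the recurrent matrix and is asymptotically Gaussian with variance $\kappa/n$, where $\kappa=5$ for ReLU. Three regimes of the recurrent depth $t$ result. For $t=o(\sqrt n)$, infinite-width theory is correct. For $t\sim c\sqrt n$, the energy has a random limit: without inputs it is log-normal with mean $e^{\kappa c^2/2}$. For $\sqrt n\ll t\ll n$, this mean grows as $\exp((\kappa/2+o(1))t^2/n)$. With unit-norm inputs, the critical limit law extends to GELU, SiLU and softplus. Finally, no deterministic weight variance keeps the input-free network stable beyond depth $\sqrt n$, whereas a rescaling computed from the sampled weights does so for polynomially longer.
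\end{abstract}

\section{Introduction}

A network can be trained only if its hidden states stay within a usable range. The standard initialization schemes are chosen to achieve this at infinite width, where the size of the hidden state obeys a deterministic recursion \cite{he,poole,schoenholz}. For recurrent networks, that recursion is a theorem when the number of steps $t$ is fixed and the width $n$ diverges \cite{yang,agazzi}. In applications, however, $t$ is the length of the input sequence, and it is large.

Seleznova \cite{seleznova} located the point of failure for \emph{linear} recurrences with complex Gaussian weights: the expected energy leaves its infinite-width value at $t\asymp\sqrt n$. The experiments in that paper show even faster growth for ReLU and LeakyReLU, and a theory of this effect is left open there. Linear recurrences can be treated through traces of matrix powers. No such formula is available once an activation is present, because the active neurons at every step are selected by the matrix that is being reused. We therefore ask:
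\begin{center}
\emph{What is the joint depth--width limit of signal propagation in a nonlinear recurrent network?}
\end{center}

We answer this for rectifier networks, at the level of individual realizations as well as expectations. The critical depth is again $\sqrt n$, but the mechanism and the limit are different. A rectifier draws the hidden state towards one direction. The weights stretch that direction by a random factor $1+O(n^{-1/2})$, and essentially the same factor is applied at every step.

\subsection{Problem Setting}

We consider the Elman network
\begin{equation}\label{eq:model}
h^{(t)}=\phi\bigl(Wh^{(t-1)}+Ux^{(t)}\bigr),\qquad t\ge1.
\end{equation}
The matrices $W\in\R^{n\times n}$ and $U\in\R^{n\times d}$ have independent entries $W_{ij}\sim\mathcal N(0,1/n)$ and $U_{ij}\sim\mathcal N(0,1)$, and $d\ge1$ is arbitrary. The initial state and the inputs are deterministic, with Euclidean norms $|h^{(0)}|=\sqrt n$ and $|x^{(t)}|\le1$. The activation acts coordinatewise by
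\begin{equation}\label{eq:phi}
\phi(z)=\begin{cases}s_+z,&z\ge0,\\ s_-z,&z<0,\end{cases}
\qquad s_+^2+s_-^2=2,\qquad s_+\ne s_-.
\end{equation}
This is He initialization with the variance correction moved into the activation. With $Z\sim\mathcal N(0,1)$ we have $\E\phi(Z)^2=1$, and we put
\[
\kappa:=\operatorname{Var}\bigl(\phi(Z)^2\bigr)=\tfrac32(s_+^4+s_-^4)-1\ge2 .
\]
Thus $\kappa=5$ for ReLU and $\kappa=3.08$ for LeakyReLU with slope $1/2$.

The \emph{signal energy} and the input energies are
\[
q_t:=\frac1n|h^{(t)}|^2,\qquad p_0:=1,\qquad p_t:=|x^{(t)}|^2\quad(t\ge1).
\]
Infinite-width theory predicts $q_t=P_t:=p_0+\dots+p_t$. In analogy with \cite{seleznova}, we write $Q_{n,t}$ for $\E q_t$ when all inputs vanish, and $S_{n,t}$ for $\E q_t$ when all inputs have unit norm.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A finite-width law for each realized network.} Theorem~\ref{thm:main} reduces the energy to the scalar recursion $q_t=e^{\lambda}q_{t-1}+p_t$. The error bound is explicit up to depths proportional to $n$ and vanishes throughout the critical regime.
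\item \textbf{Sharp scaling laws.} Infinite-width theory holds for $t=o(\sqrt n)$ and fails at $t\sim c\sqrt n$ for every $c>0$. We find the critical limit laws, their means, and the growth rate of the means at all larger sublinear depths (Theorems~\ref{thm:sub}--\ref{thm:super}). This settles the question raised in Remark~4 of \cite{seleznova} for the activations studied there.
\item \textbf{Consequences for initialization.} Without inputs, the instability beyond depth $\sqrt n$ cannot be removed by tuning the weight variance in advance. It can be postponed by measuring $\lambda$ (Corollary~\ref{cor:init}).
\end{itemize}

\paragraph{Outline.} The finite-width theorem and the idea of its proof are in Section~\ref{sec:main}, and the scaling regimes are in Section~\ref{sec:regimes}. Section~\ref{sec:discussion} lists what remains open. The appendices contain related work and all proofs.

\section{Nonlinear Signal Propagation at Finite Width}\label{sec:main}

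The gain is defined by a short nonlinear power iteration. Let $a_0=(1,0,\dots,0)\in\R^n$ and $k=\lceil n^{1/4}\rceil$, and set
\begin{equation}\label{eq:gain}
a_{j+1}:=\frac{\phi(Wa_j)}{|\phi(Wa_j)|},\qquad \lambda:=|\phi(Wa_k)|^2-1 .
\end{equation}
Here and below, the normalization of a zero vector is understood to be $a_0$.

\begin{theorem}[Signal propagation at finite width]\label{thm:main}
There are constants $C,c_0>0$, depending only on $\phi$, with the following property. For every integer $T$ with $\sqrt n\le T\le c_0n$, every initial state and every input sequence,
\begin{equation}\label{eq:main}
\max_{0\le t\le T}\left|\log\frac{q_t}{\sum_{s=0}^t p_s\,e^{(t-s)\lambda}}\right|
\le C\,\frac{T^2}{n}\Bigl(\frac Tn\Bigr)^{1/20}
\end{equation}
with probability at least $1-C\exp\bigl(-\frac{T^2}{n}(\frac nT)^{1/20}\bigr)$. Moreover, $\sqrt n\,\lambda\Rightarrow\mathcal N(0,\kappa)$ as $n\to\infty$.
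\end{theorem}

At $T\asymp\sqrt n$ the right side of \eqref{eq:main} tends to zero, while $T\lambda$ is of order one.

\begin{remark}[General inputs]
The constants do not depend on $d$ or on the inputs. By conditioning, the theorem covers random inputs with $|x^{(t)}|\le1$ that are independent of the weights, with any dependence across time. A constant input coordinate represents a Gaussian bias. The same $\lambda$ serves for all input sequences, so the fluctuation does not average out over a batch.
\end{remark}

Exact homogeneity of the activation is not needed when the network is driven by inputs.

\begin{theorem}[Smooth rectifiers]\label{thm:smooth}
Let $\phi$ be as in \eqref{eq:phi}, and let $\tilde\phi$ be continuous with $|\tilde\phi(z)-\phi(z)|=O(e^{-|z|/2})$. Suppose that $\omega:=\tilde\phi^2-\phi^2$ has bounded variation and that $\inf_{\sigma\ge1}\E\,\omega(\sigma Z)>-1$. Run \eqref{eq:model} with activation $\tilde\phi$ and unit-norm inputs. If $t\to\infty$ and $t=O(\sqrt n)$, then
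\[
q_t\Big/\sum_{s=0}^te^{s\lambda}\longrightarrow1\quad\text{in probability},
\]
where $\lambda$ is the gain of $\phi$. The hypotheses hold for $\sqrt2$ times GELU, SiLU or softplus, with $\phi=\sqrt2\,\mathrm{ReLU}$.
\end{theorem}

\subsection{Proof Idea}

During $T$ steps the weights act only on a subspace of dimension $O(T)$. On that subspace, averages over neurons are accurate to $\eps=\sqrt{T/n}$. Each step therefore changes the logarithm of the energy by $O(\eps)$ relative to the prediction. The total error $T\eps$ is small only for $T\ll n^{1/3}$.

A second factor $\eps$ comes from alignment. Rectifiers contract angles, and without inputs the direction of the hidden state is soon trapped within distance $O(\eps)$ of $a_k$. The one-step gain is $O(\eps)$-Lipschitz on the subspace, so it equals $\lambda+O(\eps^2)$. The total error is now $T\eps^2=T^2/n$. This is still of order one at the critical scale and does not identify the limit.

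The main step is to show that the remaining errors cancel over time. To first order they equal $\ip{\beta}{\Delta_t}$, where $\beta$ is the gradient of the one-step gain and $\Delta_t$ is the deviation of the direction. The deviation evolves approximately by a fixed Jacobian, $\Delta_{t+1}\approx J\Delta_t$. We construct a small vector $y$ with $\beta\approx y-J^\top y$ on the subspace, after which the sum over $t$ telescopes. To construct $y$, we order a basis by the times at which the weights are queried. Outside a small initial block, $J$ is then nearly strictly lower triangular and $\beta$ has martingale-difference coordinates. This bounds a resolvent of $J$ applied to $\beta$ much better than the operator norm does.

Inputs push the direction farther than $\eps$ from $a_k$. We handle them by comparing the network with copies that receive the same inputs and are restarted every $k$ steps. Each copy visits a much smaller subspace, on which averages are more accurate.

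\section{Depth--Width Scaling Regimes}\label{sec:regimes}

In this section $n\to\infty$, $t=t(n)$ and $\xi\sim\mathcal N(0,\kappa)$. The proofs are in Appendix~\ref{app:regimes}.

\subsection{Subcritical Regime: $t=o(\sqrt n)$}

\begin{theorem}\label{thm:sub}
If $t=o(\sqrt n)$, then $q_t/P_t\to1$ in $L^1$ for arbitrary inputs. In particular, $Q_{n,t}\to1$ and $S_{n,t}\sim t+1$.
\end{theorem}

Width $n\gg t^2$ thus suffices for the infinite-width prediction, with no logarithmic factor. The next theorem shows that this cannot be improved.

\subsection{Critical Regime: $t\sim c\sqrt n$}

\begin{theorem}\label{thm:crit}
Let $t/\sqrt n\to c\in(0,\infty)$. Without inputs,
\[
q_t\Rightarrow e^{c\xi},\qquad Q_{n,t}\to e^{\kappa c^2/2}.
\]
With unit-norm inputs,
\[
\frac{q_t}{\sqrt n}\Rightarrow\int_0^ce^{x\xi}\,dx,\qquad S_{n,t}\sim\sqrt n\int_0^ce^{\kappa x^2/2}\,dx .
\]
\end{theorem}

\paragraph{Nonlinear versus linear recurrences.} The complex linear model has the profile $2c^{-2}\sinh(c^2/2)$ \cite{seleznova}. Since $\kappa\ge2$, the profile $e^{\kappa c^2/2}$ is strictly larger, in line with the faster growth observed in Figure~4 of that paper. The two effects also differ in kind. In the complex linear model, $n^{-1}\|W^t\|_F^2$ still concentrates at this depth \cite{sd}. Here the limit is random, and its median is the infinite-width value $1$.

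\paragraph{Tied versus independent weights.} With independent weights in $t$ layers, $\log q_t$ is approximately Gaussian with variance $\kappa t/n$ \cite{hn,lnr}. Tying the weights turns this variance into $\kappa t^2/n$.

\subsection{Supercritical Sublinear Regime: $\sqrt n\ll t\ll n$}

\begin{theorem}\label{thm:super}
If $\sqrt n\ll t\ll n$, then
\[
\log Q_{n,t}\sim\frac{\kappa t^2}{2n},\qquad \log\frac{S_{n,t}}{\sqrt n}\sim\frac{\kappa t^2}{2n}.
\]
If also $t=o(n^{11/21})$ and there are no inputs, then $(\sqrt n/t)\log q_t\Rightarrow\xi$.
\end{theorem}

In the latter range the mean explodes, yet the signal vanishes in asymptotically half of all networks.

\paragraph{Stable initialization.} A smaller weight variance is a common remedy for exploding recurrences \cite{bar}. For rectifiers it only shifts the distribution of the gain. Without inputs, replacing $W$ by $\sigma W$ turns $q_t$ into $\sigma^{2t}q_t$.

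\begin{corollary}\label{cor:init}
Suppose there are no inputs, and let $M_T(\sigma):=\max_{t\le T}|\log(\sigma^{2t}q_t)|$.
\begin{enumerate}
\item[(i)] If $T\gg\sqrt n$, then $M_T(\sigma_n)\to\infty$ in probability for every deterministic sequence $\sigma_n>0$.
\item[(ii)] If $T=o(n^{21/41})$, then $M_T(e^{-\lambda/2})\to0$ in probability.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

Up to and somewhat beyond depth $\sqrt n$, one random number accounts for the leading finite-width effect on the energy of a rectifier recurrence. Infinite-width theory amounts to setting this number to zero. The proof uses the nonlinearity in an essential way, and its constants degenerate as $s_+-s_-\to0$.

\subsection{Limitations and Future Work}

The exponent $1/20$ is not optimized, and neither are the exponents $11/21$ and $21/41$ derived from it. The resulting error bound is too weak to be informative at practical widths, and we report no experiments. We treat Gaussian weights and the forward pass at initialization. Gradients, training, and saturating activations such as $\tanh$ remain open.

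\begin{thebibliography}{99}\small
\bibitem{agazzi} A.~Agazzi, E.~Mosig Garc\'ia, D.~Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.
\bibitem{als} Z.~Allen-Zhu, Y.~Li, Z.~Song. On the convergence rate of training recurrent neural networks. NeurIPS, 2019. arXiv:1810.12065.
\bibitem{bar} N.~Bar et al. Revisiting Glorot initialization for long-range linear recurrences. arXiv:2505.19827, 2025.
\bibitem{bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Comm. Math. Phys. 325, 2014.
\bibitem{blm} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cho} Y.~Cho, L.~Saul. Kernel methods for deep learning. NeurIPS, 2009.
\bibitem{gj} K.~Grosvenor, R.~Jefferson. The edge of chaos: quantum field theory and deep neural networks. SciPost Phys. 12, 2022.
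\bibitem{hv} P.~Hand, V.~Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.
\bibitem{hn} B.~Hanin, M.~Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys. 376, 2020.
\bibitem{hayou} S.~Hayou, A.~Doucet, J.~Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
\bibitem{he} K.~He, X.~Zhang, S.~Ren, J.~Sun. Delving deep into rectifiers. ICCV, 2015.
\bibitem{kv} C.~Kipnis, S.~R.~S.~Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Comm. Math. Phys. 104, 1986.
\bibitem{lnr} M.~B.~Li, M.~Nica, D.~M.~Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. NeurIPS, 2022.
\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
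\bibitem{schoenholz} S.~Schoenholz, J.~Gilmer, S.~Ganguli, J.~Sohl-Dickstein. Deep information propagation. ICLR, 2017.
\bibitem{segadlo} K.~Segadlo et al. Unified field theoretical approach to deep and recurrent neuronal networks. J. Stat. Mech., 2022.
\bibitem{seleznova} M.~Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113, 2026.
\bibitem{sd} M.~Seleznova, N.~D\"ornemann. Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces. arXiv:2611.41087, 2026.
\bibitem{vw} A.~van der Vaart, J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{yang} G.~Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.
\end{thebibliography}

\appendix

\section{Related Work}

\paragraph{Infinite width.} The variance and correlation recursions for wide networks are developed in \cite{poole,schoenholz}. Tensor programs justify them under weight sharing \cite{yang}, and \cite{agazzi} gives a rate $n^{-1/2}$ for a fixed program. We use the arc-cosine kernel of \cite{cho}. The polynomial alignment it causes at infinite width is known \cite{hayou}, and Lemma~\ref{lem:scalar} is a perturbed form of that fact.

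\paragraph{Joint depth--width limits.} Log-normal laws for feedforward rectifier networks appear at depth proportional to width \cite{hn,lnr}. For complex linear recurrences, \cite{bar} gives a lower bound on the mean energy, \cite{seleznova} its exact value, and \cite{sd} the scaling of higher moments. For nonlinear recurrences, finite-width corrections are studied by field-theoretic methods in \cite{segadlo,gj}. The closest rigorous work is that of Allen-Zhu, Li and Song \cite{als}. For ReLU networks of the form \eqref{eq:model} whose width is a sufficiently large polynomial in $T$, they bound the normalized hidden state norm between a constant and $O(T)$. We know of no earlier sharp threshold or joint scaling limit for this model.

\paragraph{Techniques.} Revealing a Gaussian matrix along Gram--Schmidt directions is standard \cite{bolthausen,als}. Definition~\ref{def:regular} is a variant of the weight distribution condition of \cite{hv}. Using a resolvent to turn an additive functional into an approximately telescoping sum is an idea from the theory of Markov processes \cite{kv}.

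\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The letters $C$ and $b$ denote large and small positive constants that depend only on $\phi$ and may change between occurrences. Subscripts indicate further dependence. We regard $\R^n$ and $\R^d$ as orthogonal subspaces of $\R^{n+d}$. The matrix $G=[\sqrt n\,W,\ U]$ has independent standard Gaussian rows $\gamma_1,\dots,\gamma_n$, and $\gamma$ denotes a generic such row. With $A=G/\sqrt n$, put
\[
F(u)=\phi(Au),\qquad N(u)=\frac{F(u)}{|F(u)|},\qquad r(u)=|F(u)|^2-|u|^2,\qquad D_u=\operatorname{diag}\phi'(Au),
\]
where $\phi'(0):=s_+$. Then $F(u)=D_uAu$, $\|D_u\|\le\sqrt2$, $a_{j+1}=N(a_j)$ and $\lambda=r(a_k)$.

\subsection{Uniform estimates on the explored subspace}

An \emph{exploration} of length $m\le n$ is an orthonormal family $e_1,\dots,e_m\in\R^{n+d}$ such that each $e_j$ is measurable with respect to $\mathcal F_{j-1}=\sigma(g_1,\dots,g_{j-1})$, where $g_i=Ge_i$. By induction and rotational invariance, given $\mathcal F_{j-1}$ the restriction of $G$ to $\{e_1,\dots,e_{j-1}\}^\perp$ is standard Gaussian. Hence $g_1,\dots,g_m$ are independent $\mathcal N(0,I_n)$ vectors.

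Suppose a procedure applies $G$ to at most $m$ vectors, each computed from the earlier products. Gram--Schmidt turns it into an exploration of length $m$ whose span contains these vectors. When a step produces no new direction, we add one by a fixed rule.

\begin{definition}\label{def:regular}
A subspace $V$ is \emph{$\eps$-regular} if $|n^{-1}\sum_i\psi(\gamma_i)-\E_\gamma\psi(\gamma)|\le\eps$ for all functions
\[
\psi(\gamma)=X(\gamma)\,\one\{\gamma\cdot u\in I,\ \gamma\cdot u'\in I'\}.
\]
Here $u,u'\in V$, the sets $I,I'$ are intervals, and either $X=1$ or $X=(\gamma\cdot w)(\gamma\cdot w')$ with unit $w,w'\in V$.
\end{definition}

\begin{lemma}\label{lem:regular}
If $0<\eps\le1$, the span of an exploration of length $m\le n\eps^2$ is $C\eps$-regular with probability at least $1-Ce^{-n\eps^2}$.
\end{lemma}

\begin{proof}
In the basis $(e_j)$, the projected rows are independent standard Gaussian vectors, so we may take $V=\R^m$. By bilinearity it suffices, at the cost of a factor $2$, to let $w,w'$ range over a $1/4$-net of the sphere with at most $9^m$ points. Fix $X$. It is subexponential and $\E X^2\le3$. Write $X'=X\one\{|X|\le1/\eps\}$ and $X''=X-X'$, and let $x=6n\eps^2$.

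We have $\E|X''|\le3\eps$. Bernstein's inequality gives $n^{-1}\sum_i|X''(\gamma_i)|\le3\eps+C(\sqrt{x/n}+x/n)\le C\eps$ with probability at least $1-e^{-x}$.

The sets in the definition are intersections of four half-spaces and form a class of VC dimension $O(m)$. The functions $X'\one\{\cdots\}$ therefore have $L^2(\mu)$ covering numbers at most $(C/\delta)^{Cm}$ at radius $\delta\|X'\|_{L^2(\mu)}$, for every probability measure $\mu$. By the uniform entropy bound, their maximal deviation $Y$ satisfies $\E Y\le C\sqrt{m/n}$ \cite[Theorems 2.6.4 and 2.14.1]{vw}. These functions are bounded by $1/\eps$ and have variance at most $3$. Talagrand's inequality \cite[Theorem 12.5]{blm} gives
\[
Y\le2\E Y+C\bigl(\sqrt{x/n}+x/(n\eps)\bigr)\le C\eps
\]
with probability at least $1-e^{-x}$. A union bound over the at most $81^m+1\le e^{5m}$ choices of $X$ finishes the proof.
\end{proof}

For unit vectors $u,v$ at angle $\vartheta$, the arc-cosine formula \cite{cho} reads
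\begin{equation}\label{eq:arccos}
\E\,\phi(\gamma\cdot u)\phi(\gamma\cdot v)=f(\cos\vartheta):=\cos\vartheta+\frac{(s_+-s_-)^2}{2\pi}(\sin\vartheta-\vartheta\cos\vartheta).
\end{equation}
The function $f$ is $1$-Lipschitz, and $\sin\vartheta-\vartheta\cos\vartheta\ge b\vartheta^3$ on $[0,\pi]$.

\begin{lemma}\label{lem:det}
Let $V$ be $\eps$-regular with $\eps$ sufficiently small, and let $\Pi_V$ be the orthogonal projection onto $V$. Let $u,v,a\in V$ be unit vectors, $\delta=|u-v|$, $\rho=\max(|u-a|,|v-a|)$ and $J=D_aA$. Then
\begin{gather}
|r(u)|+|\Pi_V\nabla r(u)|\le C\eps,\qquad |r(u)-r(v)|\le C\eps\delta,\label{eq:lip}\\
|r(u)-r(v)-\ip{\nabla r(a)}{u-v}|\le C\eps\rho\delta,\label{eq:taylor}\\
|N(u)-N(v)-(F(u)-F(v))|\le C\eps\delta,\label{eq:NF}\\
|N(u)-N(v)|^2\le\delta^2-b\delta^3+C\eps^3,\label{eq:contract}\\
|N(u)-N(v)-J(u-v)|\le C(\rho+\eps)^{1/2}\delta,\qquad \|J\Pi_V\|\le1+C\eps.\label{eq:linear}
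\end{gather}
\end{lemma}

\begin{proof}
For all $z,z',w,w'\in V$, regularity gives
\begin{equation}\label{eq:wdc}
\ip{D_zAw}{D_{z'}Aw'}=\E\bigl[\phi'(\gamma\cdot z)\phi'(\gamma\cdot z')(\gamma\cdot w)(\gamma\cdot w')\bigr]+O(\eps|w||w'|).
\end{equation}
For $z=z'\ne0$ the expectation equals $\ip w{w'}$, by the symmetry $\gamma\mapsto-\gamma$. This bounds $r(u)$ and $J\Pi_V$.

Let $w=u-v$ and $z(\tau)=v+\tau w$. Since $\phi$ and $\phi\phi'$ are Lipschitz,
\[
F(u)-F(v)=\int_0^1D_{z(\tau)}Aw\,d\tau,\qquad
\nabla r(u)-\nabla r(v)=2\int_0^1(A^\top D_{z(\tau)}^2A-I)w\,d\tau .
\]
These identities do not require unit vectors. By \eqref{eq:wdc}, the map $\Pi_V\nabla r$ is $C\eps$-Lipschitz on $V$, and it vanishes at $0$. This proves \eqref{eq:lip} and \eqref{eq:taylor}. Also $|F(u)-F(v)|\le2\delta$, so \eqref{eq:NF} follows from \eqref{eq:lip} and $N(u)=(1+r(u))^{-1/2}F(u)$.

Write $|F(u)-F(v)|^2$ as a double integral and apply \eqref{eq:wdc} and \eqref{eq:arccos}. The result is
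\[
|F(u)-F(v)|^2\le2-2f(\ip uv)+C\eps\delta^2\le\delta^2-b\delta^3+C\eps\delta^2.
\]
By \eqref{eq:NF}, the same bound holds for $N$. Young's inequality $C\eps\delta^2\le\frac b2\delta^3+C'\eps^3$ gives \eqref{eq:contract}.

Finally, the angle between a nonzero $z(\tau)$ and $a$ is at most $\pi\rho$. So $\gamma\cdot z(\tau)$ and $\gamma\cdot a$ have different signs with probability at most $\rho$. This event depends only on the direction of a two-dimensional projection of $\gamma$. Conditionally on it, $(\gamma\cdot w)^2$ has mean at most $2\delta^2$. Hence \eqref{eq:wdc} gives $|(D_{z(\tau)}-D_a)Aw|^2\le C(\rho+\eps)\delta^2$. Integrating over $\tau$ and using \eqref{eq:NF} proves \eqref{eq:linear}.
\end{proof}

\begin{lemma}\label{lem:scalar}
If $0\le\delta_i\le2$ and $\delta_{i+1}^2\le\delta_i^2-b\delta_i^3+C\eta^3$ for $1\le i<j$, then $\delta_j\le M(1/j+\eta)$, where $M$ depends only on $b$ and $C$.
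\end{lemma}

\begin{proof}
We may assume $b\le1/6$, so that $x-bx^{3/2}$ increases on $[0,16]$. Choose $M$ with $bM\ge2$ and $bM^3\ge C$. We show by induction that $\delta_i^2\le B_i:=M^2(i^{-2}+\eta^2)$. The claim is trivial whenever $B_i\ge4$, in particular for $i=1$. If $B_{i+1}<4$, then $B_i<16$, and
\[
\delta_{i+1}^2\le B_i-bM^3(i^{-3}+\eta^3)+C\eta^3\le B_i-2M^2i^{-3}\le B_{i+1}.\qedhere
\]
\end{proof}

Suppose an $\eps$-regular subspace contains $a_0,\dots,a_{j'}$, with $\eps$ small. Applying \eqref{eq:contract} and Lemma~\ref{lem:scalar} to $\delta_i=|a_{i+j'-j}-a_i|$ gives
\begin{equation}\label{eq:freeze}
|a_{j'}-a_j|\le C(1/j+\eps),\qquad 1\le j\le j'.
\end{equation}

\subsection{Distribution of the gain}

\begin{lemma}\label{lem:gain}
Fix an integer $K\ge1$. For large $n$ there is a vector $(Z_i)\sim\mathcal N(0,I_n)$, determined by $W$, such that $\lambda_K:=n^{-1}\sum_i(\phi(Z_i)^2-1)$ satisfies
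\[
\mathbb P\Bigl(|\lambda-\lambda_K|>C\sqrt{\frac{\ell}{Kn}}+C_K\frac\ell n\Bigr)\le Ce^{-\ell}\qquad\text{for all }\ell\ge1.
\]
\end{lemma}

\begin{proof}
Let $\varrho_0=0$ and $\varrho_{i+1}=f(\varrho_i)$. This sequence is nondecreasing by \eqref{eq:arccos}. It stays below $1$, because $\phi(\gamma\cdot u)$ and $\phi(\gamma\cdot v)$ are not almost surely equal for linearly independent $u,v$. The matrix
\[
\Gamma=(\varrho_{\min(i,j)})_{0\le i,j\le K}+\operatorname{diag}(1-\varrho_i)
\]
is therefore positive definite, its first summand being a Brownian covariance. Let $(w_1,\dots,w_{K+1})$ be the last column of its upper triangular Cholesky factor. This is a deterministic unit vector. Take the exploration in $\R^n$ generated by $a_0,\dots,a_K$, and set $a^\circ=\sum_jw_je_j$. Then $(Z_i):=Ga^\circ=\sum_jw_jg_j$ is standard Gaussian, and $\lambda_K=r(a^\circ)$.

Let $b_K$ be small. If $\ell>b_Kn$, the claim follows from $|\lambda-\lambda_K|\le2\|W\|^2$, since $\|W\|^2\le C(1+\ell/n)$ with probability at least $1-e^{-\ell}$. Assume now that $\ell\le b_Kn$.

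\emph{From $a^\circ$ to $a_K$.} Put $\eps^2=(K+1+\ell)/n$. With probability at least $1-Ce^{-\ell}$, the span $V$ of this exploration is $C\eps$-regular and $|\Pi_V\gamma_1|\le C\eps\sqrt n$. Then, for $i,j<K$,
\[
\ip{a_{i+1}}{a_{j+1}}=f(\ip{a_i}{a_j})+O(\eps),\qquad
\ip{a_0}{a_{j+1}}=\frac{\phi(\gamma_1\cdot a_j)}{\sqrt n\,|F(a_j)|}=O(\eps).
\]
So the Gram matrix of $a_0,\dots,a_K$ is within $C_K\eps$ of $\Gamma$. The last column of its Cholesky factor lists the coordinates of $a_K$, and Cholesky factorization is Lipschitz near $\Gamma$. Thus $|a_K-a^\circ|\le C_K\eps$, and \eqref{eq:lip} gives $|r(a_K)-\lambda_K|\le C_K\ell/n$.

\emph{From $a_K$ to $a_k$.} For $1\le j\le j'\le k$, put $\eps^2=(j'+1+\ell)/n$. By Lemma~\ref{lem:regular}, \eqref{eq:lip} and \eqref{eq:freeze},
\[
|r(a_{j'})-r(a_j)|\le C\eps(1/j+\eps)
\]
with probability at least $1-Ce^{-j'-\ell}$. If $\ell\ge k$, use this once with $(j,j')=(K,k)$. If $\ell<k$, use it for all $j=2^iK<k$ with $j'=\min(2j,k)$. In this case $\eps\le C\sqrt{k/n}\le C/j$ and $\eps\le C\sqrt{j\ell/n}$, so each increment is at most $C\sqrt{\ell/(jn)}$. The increments sum to at most $C\sqrt{\ell/(Kn)}$, and the failure probabilities to at most $Ce^{-\ell}$.
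\end{proof}

\begin{corollary}\label{cor:gain}
We have $\sqrt n\,\lambda\Rightarrow\mathcal N(0,\kappa)$. For every sequence $0\le s=o(n)$,
\begin{equation}\label{eq:mgf}
\log\E e^{s\lambda}=\frac{\kappa s^2}{2n}+o\Bigl(1+\frac{s^2}n\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
Both statements hold for $\lambda_K$, which is an average of i.i.d.\ centered subexponential variables of variance $\kappa$. The first transfers to $\lambda$ by Lemma~\ref{lem:gain} with $\ell=\sqrt K$, letting $n\to\infty$ and then $K\to\infty$.

For the second, $|\lambda-\lambda_K|$ is stochastically dominated by $C\sqrt{Y/(Kn)}+C_KY/n$, where $Y-C$ is a standard exponential variable. Fix $\mu>1$ and note that $s\sqrt{Y/n}\le s^2/n+Y$. For $K$ large in terms of $\mu$, and then $n$ large,
\[
\mu^{-1}\log\E e^{\mu s|\lambda-\lambda_K|}\le R:=CK^{-1/2}(1+s^2/n).
\]
With $\mu'=\mu/(\mu-1)$, H\"older's inequality gives
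\[
\mu'\log\E e^{s\lambda_K/\mu'}-R\le\log\E e^{s\lambda}\le\frac1{\mu'}\log\E e^{\mu's\lambda_K}+R.
\]
Let $n\to\infty$, then $K\to\infty$, and then $\mu\to\infty$.
\end{proof}

\subsection{Restarted copies and the resolvent estimate}\label{app:setup}

Fix $\sqrt n\le T\le c_0n$ and set
\[
\eps=\sqrt{T/n},\qquad \eps_1=\eps^{1.45},\qquad \ell=n\eps^{3.9},\qquad a=a_k,\qquad J=D_aA.
\]
A small $c_0$ makes $\eps$ small and $n$ large. The error and the failure probability in Theorem~\ref{thm:main} are $CT\eps^{2.1}$ and $Ce^{-\ell}$. Since $\eps\ge n^{-1/4}$,
\begin{equation}\label{eq:scales}
1/k\le\eps,\qquad 1/T\le\eps^2,\qquad 1/n\le\eps^4,\qquad k\le2T\eps,\qquad n\eps_1^2\ge n^{0.275}.
\end{equation}

Let $\hat h_t=h^{(t)}/|h^{(t)}|$. Write $x^{(t)}=\sqrt{p_t}\,\hat x_t$ with deterministic unit vectors $\hat x_t\in\R^d$. For $t\ge1$ define $\alpha_t\in[0,\pi/2]$, $\nu_t$, $\eta_t$ and the unit vector $u_t$ by
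\[
\nu_t=\sin\alpha_t=\sqrt{\frac{p_t}{q_{t-1}+p_t}},\qquad \eta_t=\eps+\nu_t,\qquad u_t=\cos\alpha_t\,\hat h_{t-1}+\sin\alpha_t\,\hat x_t,
\]
with $0/0:=0$. The preactivation at time $t$ is $\sqrt{q_{t-1}+p_t}\,Gu_t$.

Let $\tilde\alpha_t$ be $\alpha_t$ rounded down to a multiple of $1/n$. For each $j\ge1$ with $(j+1)k<T$, the $j$th \emph{copy} is
\[
v^j_{jk}=a,\qquad v_t^j=\cos\tilde\alpha_t\,N(v^j_{t-1})+\sin\tilde\alpha_t\,\hat x_t\qquad\text{for }jk<t\le\min((j+2)k,T).
\]
It satisfies
\begin{equation}\label{eq:diff}
\bigl|u_{t+1}-v^j_{t+1}-\cos\alpha_{t+1}\bigl(\hat h_t-N(v_t^j)\bigr)\bigr|\le1/n .
\end{equation}
The $j$th \emph{window} consists of the times $t\le T$ in $((j+1)k,(j+2)k]$. On it we set $v_t=v_t^j$ and $\Delta_t=u_t-v_t$. There are at most $T\eps$ windows, and they partition $(2k,T]$.

Apply $G$ first to $a_0,\dots,a_{k+T}$, then to $u_1,\dots,u_T$, and then to the vectors of all copies. This defines an exploration $(e_j)$ of length $m=5T$. Let $V$ be its span.

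\begin{proposition}\label{prop:event}
The following hold on an event $\Omega$ of probability at least $1-Ce^{-\ell}$.
\begin{enumerate}
\item[(E1)] $V$ is $C\eps$-regular.
\item[(E2)] The span of $u_1,\dots,u_{2k}$ is $C\eps_1$-regular. So is the span of $e_1,\dots,e_{k+1}$ together with any one copy.
\item[(E3)] $|\lambda|\le C\eps^{1.95}$.
\item[(E4)] There is $y\in V$ with $|y|\le C\eps^{0.85}$ such that
\[
|\ip{\nabla r(a)}w-\ip y{w-Jw}|\le C\eps^{1.15}|w|\qquad\text{for all }w\in V.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:regular} gives (E1) and the first part of (E2). For the second part, fix $j$ and a deterministic sequence of at most $2k$ rounded angles. Computing $a_0,\dots,a_k$ and then the corresponding copy is an exploration of length at most $3k+1$. There are at most $n(2n)^{2k}$ such choices. By \eqref{eq:scales}, the total failure probability is at most $Cn(2n)^{2k}e^{-n\eps_1^2}\le Ce^{-\ell}$. Statement (E3) follows from Lemma~\ref{lem:gain} with $K=1$ and Bernstein's inequality. It remains to prove (E4). We identify $V$ with $\R^m$ through the basis $(e_j)$. Note that $Aa$ and $D_a$ are $\mathcal F_{k+1}$-measurable.

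\emph{Step 1: triangular structure.} Define $m\times m$ matrices
\[
H_{ij}=\ip{e_i}{Je_j}=n^{-1/2}\ip{e_i}{D_ag_j},\qquad B_{ij}=H_{ij}\one\{j>k+1,\ i\le j\},\qquad L=H-B.
\]
For deterministic unit vectors $w,w'\in\R^m$,
\[
\ip w{Bw'}=n^{-1/2}\sum_{j>k+1}w_j'\Bigl\langle\sum_{i\le j}w_ie_i,\ D_ag_j\Bigr\rangle .
\]
Given $\mathcal F_{j-1}$, the $j$th term is centered Gaussian with variance at most $2w_j'^2/n$. Hence the sum exceeds $x$ with probability at most $e^{-nx^2/4}$. A union bound over $1/4$-nets gives $\|B\|\le C\eps$ with probability at least $1-e^{-T}$.

Put $\theta=\eps^{0.3}$ and $R=(1-2\theta)L$. On this event and (E1), the bound $\|H\|\le1+C\eps$ from \eqref{eq:linear} gives
\begin{equation}\label{eq:R}
\|R\|\le1-\theta,\qquad \|H-R\|\le C\theta .
\end{equation}

\emph{Step 2: a martingale bound for the resolvent.} Let $\beta_j=0$ for $j\le k+1$. For $j>k+1$ we have $e_j\perp a$, and we set
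\[
\beta_j=\ip{\nabla r(a)}{e_j}=2n^{-1/2}\ip{D_a^2Aa}{g_j}.
\]
Given $\mathcal F_{j-1}$, this is $\mathcal N(0,\varsigma^2/n)$ with $\varsigma=2|D_a^2Aa|$. On (E1) we have $\varsigma^2\le8|F(a)|^2\le16$ and $|\beta|\le C\eps$.

Define $\zeta_i=\pi_i=0$ for $i\le k+1$, and recursively
\[
\pi_i=\sum_{k+1<j<i}R_{ij}\zeta_j,\qquad \zeta_i=\beta_i+\pi_i\qquad(i>k+1).
\]
Since $R_{ij}=0$ whenever $j>k+1$ and $i\le j$, we have $\pi=R\zeta$ and $(I-R)\zeta=\beta$. The variable $\pi_i$ involves only $e_i$ and $g_1,\dots,g_{i-1}$, so it is $\mathcal F_{i-1}$-measurable. Consequently
\[
\exp\Bigl(\mu\ip\pi\beta-\frac{\mu^2\varsigma^2}{2n}|\pi|^2\Bigr)
\]
has mean one for every fixed $\mu$. Take $\mu=n\theta/16$. By Markov's inequality, outside an event of probability $e^{-\theta T}\le e^{-\ell}$, we have on (E1)
\[
\ip\pi\beta\le\tfrac\theta2|\pi|^2+16\eps^2 .
\]
By \eqref{eq:R}, $\ip\beta\zeta=\ip{(I-R)\zeta}\zeta\ge\theta|\zeta|^2\ge\theta|\pi|^2$. Therefore
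\[
\ip\beta\zeta=|\beta|^2+\ip\pi\beta\le C\eps^2+\tfrac12\ip\beta\zeta,
\qquad\text{so that}\qquad \ip\beta\zeta\le C\eps^2 .
\]

\emph{Step 3: the vector $y$.} Let $y=(I-R^\top)^{-1}\beta$. Then
\[
\theta|y|^2\le\ip{(I-R^\top)y}y=\ip\beta y=\ip\zeta\beta\le C\eps^2,
\]
so $|y|\le C\eps^{0.85}$. The vector $\beta-(I-H^\top)y=(H-R)^\top y$ has norm at most $C\theta|y|\le C\eps^{1.15}$. Finally, $\Pi_V\nabla r(a)-\beta$ is the projection of $\nabla r(a)$ onto the span of $e_1,\dots,e_{k+1}$. By (E2) and \eqref{eq:lip}, its norm is at most $C\eps_1$. Since $\ip y{Hw}=\ip y{Jw}$ for $w\in V$, this proves (E4).
\end{proof}

\subsection{Summing the one-step gains}

The remaining argument is deterministic. We state its hypotheses separately, so that it also applies to smooth rectifiers.

\begin{proposition}\label{prop:sum}
Suppose that $\Omega$ occurs and that the following hold.
\begin{enumerate}
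\item[(H1)] For $1\le t\le T$ and unit $v\in V$,
\[
|\hat h_t-N(u_t)|\le C\eta_t^{3/2},\qquad |\hat h_t-N(v)|^2\le|u_t-v|^2-b|u_t-v|^3+C\eta_t^3 .
\]
\item[(H2)] $|\Delta_t|\le C\eta_t$ for $2k<t\le T$.
\item[(H3)] $\sum_{t=1}^T\nu_t^2\le C\log T+C\sum_{t=1}^T|r(u_t)|$.
\end{enumerate}
Then every interval $I\subset\{1,\dots,T\}$ satisfies
\[
\Bigl|\sum_{t\in I}\bigl(\log(1+r(u_t))-\lambda\bigr)\Bigr|\le CT\eps^{2.1},
\]
with a constant that depends also on those in (H1)--(H3).
\end{proposition}

\begin{proof}
Write $\av$ for the average over $1\le t\le T$, and let $\bar\eta^2=\av\eta_t^2$.

\emph{Step 1: distance to $a$.} Let $\delta_t=|u_t-a_{k+t}|$. Since $\hat x_{t+1}\perp a_{k+t+1}$ and $1-\cos\alpha\le\sin^2\alpha$ on $[0,\pi/2]$, (H1) gives
\[
\delta_{t+1}^2\le|\hat h_t-N(a_{k+t})|^2+2\nu_{t+1}^2\le\delta_t^2-b\delta_t^3+C\eta_t^3+2\nu_{t+1}^2 .
\]
Sum over $t$, using $\eta_t\le2$ and $1/T\le\eps^2\le\bar\eta^2$. With $\rho_t:=\delta_t+\eta_t$, we get $\av\rho_t^3\le C\bar\eta^2$.

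By \eqref{eq:freeze}, $|a_{k+t}-a|\le C\eps$. So for $t>2k$, both $u_t$ and $v_t$ are within $C\rho_t$ of $a$. Now \eqref{eq:lip}, (E1) and (E2) give
\begin{equation}\label{eq:crude}
\begin{gathered}
|r(u_t)|\le C\eps_1\qquad(t\le2k),\\
|r(v_t)-\lambda|\le C\eps_1\rho_t,\qquad |r(u_t)-r(v_t)|\le C\eps\eta_t\qquad(t>2k).
\end{gathered}
\end{equation}
With (E3) and $k\le2T\eps$, this yields
\[
\av|r(u_t)|\le C\bigl(\eps^{1.95}+\eps\bar\eta+\eps_1\bar\eta^{2/3}\bigr).
\]
By (H3) and $T^{-1}\log T\le CT^{-0.975}\le C\eps^{1.95}$, the same bound holds for $\bar\eta^2$. Young's inequality then gives $\bar\eta^2\le C(\eps^{1.95}+\eps_1^{3/2})$. Hence
\begin{equation}\label{eq:averages}
\bar\eta\le C\eps^{0.975},\qquad (\av\rho_t^3)^{1/3}\le C\eps^{0.65},\qquad \av|r(u_t)|\le C\eps^{1.95}.
\end{equation}

\emph{Step 2: telescoping.} If $t$ and $t+1$ lie in the same window, then \eqref{eq:diff}, (H1), (H2) and \eqref{eq:linear} give
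\[
|\Delta_{t+1}-J\Delta_t|\le C\eta_t\bigl(\rho_t^{1/2}+\eta_{t+1}\bigr).
\]
By Cauchy--Schwarz and \eqref{eq:averages}, these errors sum to at most $CT\eps^{0.975+0.325}=CT\eps^{1.3}$. On a subinterval $[t_1,t_2]$ of a window,
\[
\sum_{t=t_1}^{t_2}(\Delta_t-J\Delta_t)=\Delta_{t_1}-J\Delta_{t_2}+\sum_{t=t_1}^{t_2-1}(\Delta_{t+1}-J\Delta_t).
\]
The set $I'=I\cap(2k,T]$ is a disjoint union of at most $T\eps$ such subintervals. By (H2) and Cauchy--Schwarz, their boundary terms sum to at most $C\sqrt{T\eps}\,\sqrt T\,\bar\eta\le CT\eps^{1.475}$. Thus
\begin{equation}\label{eq:telescope}
\Bigl|\sum_{t\in I'}(\Delta_t-J\Delta_t)\Bigr|\le CT\eps^{1.3}.
\end{equation}

\emph{Step 3: conclusion.} For $t>2k$, combine \eqref{eq:taylor}, (E4) and the bound on $r(v_t)-\lambda$ in \eqref{eq:crude}:
\[
r(u_t)-\lambda=\ip y{\Delta_t-J\Delta_t}+O\bigl(\eps^{1.15}\eta_t+\eps\rho_t\eta_t+\eps_1\rho_t\bigr).
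\]
Sum over $I'$. By \eqref{eq:telescope} and \eqref{eq:averages}, the four terms contribute at most $CT$ times $\eps^{2.15}$, $\eps^{2.125}$, $\eps^{2.625}$ and $\eps^{2.1}$, respectively. The times $t\le2k$ contribute at most $Ck\eps_1\le CT\eps^{2.45}$. Replacing $r(u_t)$ by $\log(1+r(u_t))$ costs at most $C\sum_tr(u_t)^2\le C\eps\sum_t|r(u_t)|\le CT\eps^{2.95}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The limit law of $\lambda$ is in Corollary~\ref{cor:gain}. For \eqref{eq:main}, work on $\Omega$. Homogeneity gives $q_t=(q_{t-1}+p_t)(1+r(u_t))$. Since $|r(u_t)|\le C\eps<1$, all $q_t$ are positive, and
\begin{equation}\label{eq:product}
q_t=\sum_{s=0}^tp_s\prod_{i=\max(s,1)}^t\bigl(1+r(u_i)\bigr).
\end{equation}
Also $\hat h_t=N(u_t)$, so (H1) follows from \eqref{eq:contract}. By \eqref{eq:diff}, \eqref{eq:contract} and $1/n\le\eps^3$, the distances $|u_{jk+i}-v^j_{jk+i}|$ satisfy the hypothesis of Lemma~\ref{lem:scalar} with $\eta=\eps$. On the $j$th window we have $i>k$, so $|\Delta_t|\le C\eps$. This gives (H2). Next,
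\[
\nu_t^2\le\log\frac{q_{t-1}+p_t}{q_{t-1}}=\log\frac{q_t}{q_{t-1}}-\log(1+r(u_t)),
\]
and \eqref{eq:product} gives $q_T\le(T+1)\exp\sum_t|r(u_t)|$. Summation proves (H3).

By Proposition~\ref{prop:sum} and $|\lambda|\le C\eps^{1.95}\le CT\eps^{2.1}$, every product in \eqref{eq:product} equals $\exp((t-s)\lambda+O(T\eps^{2.1}))$. All terms are nonnegative, so \eqref{eq:main} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}

Let $T=O(\sqrt n)$ be at least $\sqrt n$ and at least the time in the theorem. Constants may now depend on $\tilde\phi$ and on $\sup_nT/\sqrt n$. In particular, $k\eps\le C$. We keep $F,N,r,J$ and $a_j$ as defined from $\phi$, and build the other objects of Appendix~\ref{app:setup} from the states of the smooth network. The proof of Proposition~\ref{prop:event} uses only that $u_t$ and $\alpha_t$ are computed from earlier products with $G$, so it still applies. We verify (H1)--(H3) on $\Omega$.

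\paragraph{Energy recursion and (H3).} The preactivation is $Gu_t/\nu_t$, with $\nu_t^{-2}=q_{t-1}+1$. Regularity with $X=1$ and the bounded variation of $\omega$ give
\[
q_t=(q_{t-1}+1)(1+r(u_t))+\E_Z\,\omega(Z/\nu_t)+O(\eps).
\]
The function $\omega$ is integrable, so $|\E_Z\,\omega(Z/\nu_t)|\le C\nu_t$. With the assumed lower bound, we obtain
\begin{equation}\label{eq:ptilde}
q_t=(q_{t-1}+\tilde p_t)(1+r(u_t)),\qquad b\le\tilde p_t\le C,\qquad |\tilde p_t-1|\le C\eta_t .
\end{equation}
Since $\nu_t^2\le C\tilde p_t/(q_{t-1}+\tilde p_t)$, the proof of (H3) above applies with $\tilde p_t$ in place of $p_t$. Iterating \eqref{eq:ptilde} and using $k\eps\le C$ also gives
\begin{equation}\label{eq:slow}
q_s\ge b\min(s,k),\qquad q_t\le C(q_s+k)\quad\text{for }s\le t\le s+2k .
\end{equation}

\paragraph{Verification of (H1).} Drop the index $t$. The new state is a positive multiple of $F(u)+e$, where $e=\nu n^{-1/2}(\tilde\phi-\phi)(Gu/\nu)$. For unit $w\in V$ and $x>0$, regularity gives
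\[
\frac1n\sum_i\bigl(1+(\gamma_i\cdot w)^2\bigr)\one\{|\gamma_i\cdot u|\le2\nu x\}\le C(\nu x+\eps).
\]
Integrating against $e^{-x}dx$ replaces the indicator by $e^{-|\gamma_i\cdot u|/(2\nu)}$ and the right side by $C\eta$. Consequently
\[
|e|^2\le C\eta^3,\qquad \sum_i|e_i|\,|(Aw)_i|\le C\eta^2,
\]
where $e_i$ now denotes a coordinate of $e$. By \eqref{eq:ptilde}, $|F(u)+e|^2=|F(u)|^2(1+\nu^2(\tilde p-1))$. This quantity is bounded below and equals $|F(u)|^2+O(\eta^3)$. Therefore
\[
\hat h-N(u)=\frac{e}{|F(u)+e|}+O(\eta^3),
\]
which proves the first part of (H1).

Each coordinate of $F(u)-F(v)$ is at most $\sqrt2$ times that of $A(u-v)$ in absolute value. Together with \eqref{eq:NF}, this gives
\[
|\ip{\hat h-N(u)}{N(u)-N(v)}|\le C\eta^2|u-v|.
\]
Expand $|\hat h-N(v)|^2$ and apply \eqref{eq:contract}. Young's inequality $C\eta^2|u-v|\le\frac b2|u-v|^3+C'\eta^3$ proves the second part.

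\paragraph{Verification of (H2).} Let $t$ lie in the $j$th window and let $jk<s\le t$. Since $s>k$, \eqref{eq:slow} gives $q_{t-1}\le Cq_{s-1}$, and hence $\eta_s\le C\eta_t$. By \eqref{eq:diff} and (H1), Lemma~\ref{lem:scalar} applies to the $j$th copy with $\eta=\eta_t$. Thus $|\Delta_t|\le C\eta_t$.

\paragraph{Conclusion.} Proposition~\ref{prop:sum} and \eqref{eq:ptilde} give $q_t=(1+o(1))\sum_{s=0}^t\tilde p_se^{(t-s)\lambda}$ on $\Omega$, with $\tilde p_0=1$. By \eqref{eq:slow}, $|\tilde p_s-1|\le C(s^{-1/2}+k^{-1/2})$, so $\sum_{s\le t}|\tilde p_s-1|=o(t)$. Since $t\lambda$ is tight, the stated limit follows.

For the three examples, the decay and bounded variation conditions follow from the explicit formulas. Softplus has $\omega\ge0$. For GELU and SiLU, $\tilde\phi(z)=\sqrt2\,z\Phi(z)$, where $\Phi$ is the Gaussian or the logistic distribution function. The even part of $\omega$ is then $-2z^2\Phi(z)\Phi(-z)$. For GELU its absolute value is at most $z^2e^{-z^2/2}\le2/e<1$. For SiLU it is $z^2/(1+\cosh z)\le z^2/(2+z^2/2+z^4/24)<0.93$. \qed

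\section{Proofs for the Scaling Regimes}\label{app:regimes}

Let $t=o(n)$, $T=\max(t,\lceil\sqrt n\rceil)$ and $\tau=T^2/n$. Put
\[
\bar q_t=\sum_{s=0}^tp_se^{(t-s)\lambda}\le P_t(1+e^{t\lambda}),\qquad \mathcal E=|\log(q_t/\bar q_t)|.
\]
To pass to expectations, we apply Theorem~\ref{thm:main} at many horizons with the same $\lambda$.

\begin{lemma}\label{lem:moment}
For each fixed $\mu\ge1$ there are events $\mathcal G=\mathcal G_n$ such that
\[
\E[e^{\mu\mathcal E}\one_{\mathcal G}]\le e^{o(\tau)},\qquad \E[(1+q_t+\bar q_t)\one_{\mathcal G^c}]\to0.
\]
\end{lemma}

\begin{proof}
Let $B_j$ and $Ce^{-\ell_j}$ be the error bound and the failure probability in Theorem~\ref{thm:main} at horizon $2^jT$. Then $B_{j+1}/\ell_j\le C(2^jT/n)^{1/10}$. Choose $c_\mu\le c_0$ so that $\mu B_{j+1}\le\ell_j/2$ whenever $2^jT\le c_\mu n$. Let $j_*$ be the largest $j$ with $2^jT\le c_\mu n$, and let $\mathcal G=\{\mathcal E\le B_{j_*}\}$. Since $B_0=o(\tau)$, $\ell_j\ge2^j\ell_0$ and $\ell_0\to\infty$,
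\[
\E[e^{\mu\mathcal E}\one_{\mathcal G}]\le e^{\mu B_0}+C\sum_{j<j_*}e^{\mu B_{j+1}-\ell_j}\le e^{o(\tau)}.
\]
Moreover, $\mathbb P(\mathcal G^c)\le Ce^{-b_\mu n}$. Directly from \eqref{eq:model}, $q_t\le M^{2t}$ with
\[
M=2\Bigl(1+\|W\|+n^{-1/2}\max_{s\le t}|Ux^{(s)}|\Bigr).
\]
Gaussian norm tails give $\E M^{4t}\le C^t=e^{o(n)}$, and \eqref{eq:mgf} gives $\E\bar q_t^2\le e^{o(n)}$. The second claim follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sub} and~\ref{thm:crit}]
Here $\tau$ is bounded, and $\mathcal E\to0$ in probability. If $t=o(\sqrt n)$, then $t\lambda\to0$ and $\bar q_t/P_t\to1$ in probability. Suppose $t/\sqrt n\to c$. Without inputs, $\bar q_t=e^{t\lambda}\Rightarrow e^{c\xi}$. With unit-norm inputs, $\bar q_t/\sqrt n$ is a Riemann sum that converges in law to $\int_0^ce^{x\xi}dx$.

Use Lemma~\ref{lem:moment} with $\mu=4$. The variable $(q_t/P_t)\one_{\mathcal G}\le(1+e^{t\lambda})e^{\mathcal E}\one_{\mathcal G}$ is bounded in $L^2$ by \eqref{eq:mgf} and Cauchy--Schwarz. The variable $(q_t/P_t)\one_{\mathcal G^c}$ tends to zero in $L^1$. So $q_t/P_t$ is uniformly integrable. This gives the $L^1$ convergence and, since $\E e^{x\xi}=e^{\kappa x^2/2}$, the stated means.
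\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Now $\tau=t^2/n\to\infty$. Fix conjugate exponents $\mu,\mu'>1$. H\"older's inequality and Lemma~\ref{lem:moment} give
\[
\E q_t\le e^{o(\tau)}\bigl(\E\bar q_t^{\,\mu'}\bigr)^{1/\mu'}+o(1),\qquad
\E\bar q_t^{\,1/\mu'}\le e^{o(\tau)}(\E q_t)^{1/\mu'}+o(1).
\]
Without inputs $\bar q_t=e^{t\lambda}$, and \eqref{eq:mgf} yields
\[
\frac{\kappa}{2\mu'}-o(1)\le\frac{\log Q_{n,t}}\tau\le\frac{\kappa\mu'}2+o(1).
\]
With unit-norm inputs, let $j=\lceil\sqrt n\rceil$ and apply the arithmetic--geometric mean inequality to the terms $s<j$ of $\bar q_t$. This gives
\[
j\,e^{(t-(j-1)/2)\lambda}\le\bar q_t\le(t+1)(1+e^{t\lambda}).
\]
Since $j=o(t)$ and $\log(t/\sqrt n)=o(\tau)$, the same two bounds hold for $\tau^{-1}\log(S_{n,t}/\sqrt n)$. Let $\mu'\downarrow1$.

For the last statement, Theorem~\ref{thm:main} gives $(\sqrt n/t)|\log q_t-t\lambda|\le C(t^{21}/n^{11})^{1/20}$ with probability tending to one.
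\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:init}]
For (i), fix $c,M>0$ and let $t=\lfloor c\sqrt n\rfloor$, which is at most $T$ for large $n$. By Theorem~\ref{thm:crit}, the distribution function of $\log q_t$ converges uniformly to that of $c\xi$. The event $M_T(\sigma_n)\le M$ confines $\log q_t$ to a deterministic interval of length $2M$. Hence
\[
\limsup_{n\to\infty}\mathbb P\bigl(M_T(\sigma_n)\le M\bigr)\le\frac{2M}{c\sqrt{2\pi\kappa}}.
\]
Now let $c\to\infty$. For (ii), we may assume $T\ge\sqrt n$. Then $M_T(e^{-\lambda/2})$ is the left side of \eqref{eq:main}, and the right side is $C(T^{41}/n^{21})^{1/20}\to0$.
\end{proof}

\end{document}
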